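\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cp}{C^{(\mathrm{p})}}
\newcommand{\Cd}{C^{(\mathrm{d})}}
\newcommand{\Slow}{\Sigma_{\mathrm{low}}}
\newcommand{\Shigh}{\Sigma_{\mathrm{high}}}

\begin{document}

\title{Publishing under Stationary Gas Prices:\\ A Reduction to Constant Prices for Doubling Delay Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Publishing under Stationary Gas Prices}
\institute{}
\maketitle

\begin{abstract}
Layer 2 blockchains postpone publication on their base layer for two reasons: to form larger batches, and to find a lower gas price. We reduce the combined problem to batching alone. Assume that delay costs are doubling, as polynomials are, and that the gas price is a stationary process independent of the transactions. The law of the price may be unknown and arbitrarily correlated over time, and the transactions may be adversarial. For every monotone subadditive gas function, we turn any $c$-competitive policy for a constant price into a policy whose expected cost is $O(c)$ times that of a prophet who knows all future prices and transactions. The hidden constant depends only on the doubling constant, and the policy uses only past and current prices. In particular, we obtain a constant ratio for rollups that pay both a fixed and a per-transaction amount of gas. No such guarantee is possible if doubling, stationarity or independence is simply dropped.
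\end{abstract}

\section{Introduction}\label{sec:intro}
Rollups and other layer 2 (L2) systems execute transactions outside a base layer such as Ethereum, and make them final by publishing data or proofs on it. The operator pays the current gas price for every publication, and users bear a cost for as long as their transactions are unpublished.

Waiting has two benefits. Transactions published together share overhead, so waiting saves gas. The gas price also fluctuates, so waiting may make the same gas cheaper. The first benefit is the subject of a large literature on online problems with delay, which handles adversarial arrivals and complicated batch costs, but almost always at a constant price. The second is the focus of the literature on L2 publishing, which mostly fixes simple models of the prices and the arrivals and studies the resulting decision process.

Bar-On and Mansour \cite{baron2023} gave a model that contains both, and analyzed a purely fixed and a purely per-transaction publishing cost. They left three directions open: publishing costs with both parts, adversarial delay costs, and more realistic price models. Behind these lies a basic question. Does an operator need a good model of gas prices in order to publish well?

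Some assumption is needed, since an adversary can arrange for a price spike to begin just after transactions arrive. We show that, for delay costs that grow like polynomials, it is enough to rule out this coordination. If the prices are stationary and independent of the transactions, no price model is needed, and even perfect knowledge of future prices adds only a constant factor to the advantage of knowing future transactions.

\subsection{Our Contributions}
We compare with the \emph{prophet}, who chooses the best schedule in hindsight. Our upper bounds assume that the transactions are independent of the prices, and that each delay cost is revealed on arrival and is \emph{$\kappa$-doubling}: waiting twice as long costs at most $\kappa$ times as much.

Our main result is a \emph{reduction from stationary prices to a constant price} (Theorem~\ref{thm:main}). For every monotone subadditive gas function, a policy that is $c$-competitive at a constant price on $2\kappa$-doubling delay costs yields a policy with ratio $107\kappa^5c$ under every stationary price process. The policy reads the price history, including prices from before it starts. It needs no knowledge of the law, and we make no Markov, mixing or bounded-range assumption. Arrival times and delay costs are otherwise adversarial. The same bound holds for arbitrary prices if the transactions are stationary instead (Theorem~\ref{thm:workload}).

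For \emph{affine publishing costs}, with a fixed and a per-transaction part, we get a deterministic policy with ratio $535\kappa^5$ for every horizon and every discount factor (Corollary~\ref{cor:affine}). Under the assumptions above, this addresses the three directions of \cite{baron2023} together. For \emph{shared publishing costs}, the reduction carries known algorithms for joint replenishment, multi-level aggregation and Steiner forest over to stationary prices, for a known horizon and up to an arbitrarily small additive term (Corollary~\ref{cor:shared}).

For \emph{several resources} with jointly stationary prices, we show that a simple balancing rule has ratio $O(\kappa^4\log T)$ over $T$ steps (Theorem~\ref{thm:log}).

Finally, we prove \emph{lower bounds} (Theorem~\ref{thm:lower}). The ratio is unbounded without stationarity or without independence, and it must grow polynomially with $\kappa$. Our constants are large, and we have not tried to optimize them.

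\subsection{Related Works}
The publishing problem was introduced by Mamageishvili and Felten \cite{mamageishvili2022}. The closest work to ours is \cite{baron2023}. For a fixed gas cost, one transaction per step and a common delay cost satisfying a growth condition, it shows that balancing the two costs is near-optimal whatever the prices are. Our balancing rule extends that policy, and the earlier rule for TCP acknowledgment \cite{dooly2001}, to set functions. On its own it does not give a constant ratio in our setting. Wang, Crapis and Moallemi \cite{wang2025} derive threshold policies for affine costs with linear delay, i.i.d.\ arrivals and a known autoregressive price. Joint posting by several rollups is studied in \cite{crapis2023}.

At a constant price, competitive algorithms are known for joint replenishment \cite{buchbinder2013}, multi-level aggregation \cite{ahmadian2026} and network design \cite{azar2020}. Naor and Tsachor \cite{naor2026} study joint replenishment with deadlines and a time-varying opening cost. They note that no bounded ratio is possible without extra information, and obtain a constant ratio given predictions of the cheapest upcoming opening cost. Our policy forecasts a similar quantity from the past, and the main work is to pay for its errors. Ski rental with a non-increasing buying cost appears in \cite{chawla2019}. Splitting a delay cost into penalties for missed time windows, as we do, is a known technique \cite{gupta2022}.

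Our bounds are prophet inequalities for cost minimization. With a hard deadline, no constant ratio is possible even for i.i.d.\ costs \cite{esfandiari2017}, and positive results restrict the distribution \cite{livanos2022,li2026}. Our first lower bound adapts this heavy-tail obstruction. Our upper bounds show that it disappears when a doubling delay cost replaces the deadline. Using a sample as a threshold is familiar from \cite{azar2014}. The stationary prophet problem of \cite{kessel2021} is a different problem, about selling goods to Poisson buyers.

\subsection{Outline}
Section~\ref{sec:pre} defines the model. Section~\ref{sec:balance} studies the balancing rule, which is one component of the reduction in Section~\ref{sec:main}. Section~\ref{sec:rollup} applies the reduction to specific costs, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are collected in Appendix~\ref{sec:proofs}.

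\section{Preliminaries}\label{sec:pre}
Gas prices form a random sequence $(P_t)_{t\in\mathbb{Z}}$ of non-negative numbers, where negative indices are the recorded history. The prices are \emph{stationary} if shifting the sequence by one step does not change its law.

A \emph{workload} is a collection of transactions, finitely many per step. Transaction $j$ has an arrival step $a_j\geq0$, a type (for example, its size or the chain it belongs to), and a delay cost $D_j$. At step $t\geq0$, the agent knows the prices up to $P_t$, and the types and delay costs of the transactions with $a_j\leq t$. It publishes a subset $N_t$ of the pending transactions $Q_t$, which include those that have just arrived. Its actions affect neither the prices nor the workload.

Fix a horizon $T\geq1$. If $j$ is published at step $\tau_j$, possibly $\tau_j=\infty$, its waiting time is $w_j\triangleq\min\{\tau_j,T\}-a_j$. The cost of the first $T$ steps is
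\[ C_T\triangleq \Cp+\Cd,\qquad \Cp\triangleq\sum_{t=0}^{T-1}P_tf(N_t),\qquad \Cd\triangleq\sum_{j:\,a_j<T}D_j(w_j). \]
From now on, sums over transactions range only over those with $a_j<T$.

\subsection{Cost}
\paragraph{Publishing cost} The \emph{gas function} $f$ is known and depends only on the multiset of types in its argument. We assume that $f(\emptyset)=0$ and that $f$ is monotone and subadditive:
\[ f(N)\leq f(N\cup N')\leq f(N)+f(N'). \]

\paragraph{Delay cost} $D_j(x)$ is the total cost of waiting $x$ steps. It is finite and non-decreasing, with $D_j(0)=0$.
\begin{definition}
For $\kappa\geq1$, a delay cost $D$ is \emph{$\kappa$-doubling} if $D(2x)\leq\kappa D(x)$ for all integers $x\geq1$. A workload is $\kappa$-doubling if all of its delay costs are.
\end{definition}
A polynomial of degree $d$ with non-negative coefficients is $2^d$-doubling, and remains so if it is capped. Different transactions may have unrelated coefficients and caps.

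\subsubsection{Examples}
\paragraph{Single rollups} The gas function of \cite{baron2023} is $f(N)=\alpha|N|+\beta\ind[N\neq\emptyset]$. Their delay cost for rollups is linear per step, so $D(x)$ is proportional to $x(x+1)$ and $\kappa=4$.

\paragraph{Shared publishing} Suppose that several chains publish together, and that proofs are aggregated along a rooted tree whose leaves are the chains. The gas for a batch is the weight of the subtree connecting its chains to the root. This is multi-level aggregation, and its two-level case is joint replenishment.

\subsection{Benchmark}
Let $\OPT_T$ be the minimum of $C_T$ over all schedules, for the realized prices and workload. This is the prophet's cost. The \emph{ratio} of a policy is $\E[C_T]/\E[\OPT_T]$. A bound on the ratio also holds against the best policy that knows the law of the input.

\begin{definition}
A \emph{base policy} is a possibly randomized policy for the constant price $1$. For $c\geq1$ and $b\geq0$, it is \emph{$(c,b)$-competitive} at horizon $T$ on a class of workloads if $\E[C_T]\leq c\,\OPT_T+b$ for every fixed workload in the class. When $b=0$ we call it $c$-competitive.
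\end{definition}

\section{Balancing Rule}\label{sec:balance}
We begin with a rule that reacts only to the current price. In this section, publishing $N$ at step $t$ may cost $F_t(N)$, where each $F_t$ is any monotone subadditive function of the types with $F_t(\emptyset)=0$, revealed at step $t$. This includes $F_t=P_tf$, as well as separately priced resources such as execution gas and blob gas.

Give a pending transaction the weight $\omega_t(j)\triangleq D_j(\max\{1,t-a_j\})$, and extend $\omega_t$ additively to sets.
\begin{definition}
The \emph{balancing rule} publishes a set $N$ of pending transactions that minimizes $F_t(N)-\omega_t(N)$.
\end{definition}

To analyze it, we split each delay cost by time scale. For $k\geq0$, the \emph{slice} $(j,k)$ has mass
\[ \delta_{j,0}\triangleq D_j(1),\qquad \delta_{j,k}\triangleq D_j(2^k)-D_j(2^{k-1})\quad(k\geq1). \]
For $i\in\mathbb{Z}$, let $I_{k,i}\triangleq\{i2^k,\dots,(i+1)2^k-1\}$. The \emph{group} $(k,i)$ consists of the slices $(j,k)$ with $a_j\in I_{k,i}$ and $a_j<T$. A slice is \emph{late} if $w_j\geq5\cdot2^k$. We write $L_{k,i}$ for the set of transactions with a late slice in group $(k,i)$, and $\Lambda$ for the total mass of all late slices.

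\begin{lemma}\label{lem:balance}
Let the workload be $\kappa$-doubling. Suppose that at each step a policy selects some set $M_t$, applies the balancing rule to the remaining transactions, and publishes both sets. Then, for every realization:
\begin{enumerate}
\item[(i)] $C_T\leq\sum_{t=0}^{T-1}F_t(M_t)+3\kappa^2\OPT_T+2\kappa^4\Lambda$.
\item[(ii)] Let $u\in I_{k,i+2}\cup I_{k,i+3}\cup I_{k,i+4}$. Every $j\in L_{k,i}$ satisfies $a_j+2^k<u<T$ and is still pending after step $u$. Every $S\subseteq L_{k,i}$ satisfies $\sum_{j\in S}\delta_{j,k}\leq F_u(S)$.
\end{enumerate}
\end{lemma}

Part (ii) bounds the late mass of a group by prices that occur a little after its arrival. Under stationarity, these have the same law as the prices that were available to the prophet. Treating each scale separately gives the following.

\begin{theorem}\label{thm:log}
If $(F_t)$ is stationary and the workload is $\kappa$-doubling and independent of it, the balancing rule alone satisfies
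\[ \E[C_T]\leq\kappa^4(3+4\log_2T)\,\E[\OPT_T]. \]
Its ratio can be $\Omega(\log T/\log\log T)$, even for a constant price, linear delay costs and $f(N)=\alpha|N|+\beta\ind[N\neq\emptyset]$.
\end{theorem}

The rule loses because the prophet can serve many scales with one publication. To match this, a policy must publish transactions before they become urgent.

\section{Stationary Gas Price}\label{sec:main}
We return to $F_t=P_tf$. A base policy knows which transactions to publish early, but it needs to be told a price. No single price is right, since a patient transaction can expect a lower price than an urgent one. We therefore assign a price to each slice.

\subsection{Forecast Policy}
A \emph{level} is a number $2^z$ with $z\in\mathbb{Z}$. Let $\hat P_t$ be $P_t$ rounded up to a level, with $\hat P_t=0$ if $P_t=0$, and define
\[ m_{k,i}\triangleq\min\{\hat P_t\mid t\in I_{k,i}\cup I_{k,i+1}\cup I_{k,i+2}\}. \]
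We also give each slice its own delay cost,
\[ D_{j,k}(x)\triangleq\delta_{j,k}\min\{1,x/2^k\}^{\log_2(2\kappa)}. \]

\begin{lemma}\label{lem:slices}
Each $D_{j,k}$ is $2\kappa$-doubling and equals $\delta_{j,k}$ for $x\geq2^k$. If $D_j$ is $\kappa$-doubling, then $\sum_{k}D_{j,k}(x)\leq2\kappa D_j(x)$ for all $x$.
\end{lemma}

\begin{definition}
The \emph{forecast policy} built from a base policy $\pi_0$ acts as follows.
\begin{enumerate}
\item \emph{Forecast.} Each slice in group $(k,i)$ gets the forecast $m_{k,i-3}$. This is known on arrival, as it depends only on prices before step $i2^k$.
\item \emph{Simulate.} For each level $q$, the virtual workload $W_q$ contains every transaction $j$ that has a slice with forecast $q$. It keeps its arrival step and type, and its delay cost is $\frac1q\sum_kD_{j,k}$, summed over those slices. A separate copy of $\pi_0$ runs on each $W_q$ at price $1$, regardless of the real publications.
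\item \emph{Order.} When the copy at level $q$ publishes $S$ at step $t$, an order is placed. The order is filled at the first step $u\geq t$ with $P_u\leq q$, by publishing the members of $S$ that are still pending.
\item \emph{Balance.} In every step, after filling orders, the balancing rule is applied to the remaining transactions.
\end{enumerate}
\end{definition}

Let $P_{\max}\triangleq\max_{-1\leq t<T}P_t$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $f$ be monotone and subadditive, and let $\pi_0$ be $(c,b)$-competitive at horizon $T$ on $2\kappa$-doubling workloads. If the prices are stationary and the workload is $\kappa$-doubling and independent of them, the forecast policy satisfies
\begin{equation}\label{eq:main}
\E[C_T]\leq107\kappa^5c\;\E[\OPT_T]+8\kappa^4\,\E[bP_{\max}].
\end{equation}
\end{theorem}

For given $f$ and $T$, let $\rho_{\mathrm{const}}(\kappa)$ be the best ratio that a randomized policy can guarantee on $\kappa$-doubling workloads at price $1$. Let $\rho_{\mathrm{stat}}(\kappa)$ be the best ratio that it can guarantee over all independent stationary prices. A constant price is stationary, so Theorem~\ref{thm:main} gives
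\[ \rho_{\mathrm{const}}(\kappa)\leq\rho_{\mathrm{stat}}(\kappa)\leq107\kappa^5\rho_{\mathrm{const}}(2\kappa). \]
Hence a family of gas functions admits a constant ratio for every $\kappa$ under stationary prices exactly when it does so at a constant price.

As defined, the policy uses all scales and the entire history. If $T$ is known, slices with $2^k>T$ can be discarded, because they are never late. The policy then reads only $3T$ historical prices and runs finitely many copies.

\subsection{Wrong Forecasts}
Forecasts may be wrong with constant probability at every scale, and by any factor. Nevertheless, we can afford to pay separately for every group whose forecast is wrong.

Let $V_{k,i}(q)$ be the optimal cost of group $(k,i)$ alone at the constant price $q$. That is, it is the offline optimum at horizon $T$ for the transactions arriving in $I_{k,i}$, with delay costs $D_{j,k}$. As a function of $q$, it depends only on the workload.

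The forecast of the group is \emph{low} if $m_{k,i+2}>m_{k,i-3}$, in which case its orders may not be filled in time. It is \emph{high} if $m_{k,i-3}>m_{k,i}$, in which case the prophet may pay less than the forecast. A forecast can be both. Summing over $k,i\geq0$, define
\begin{align*}
\Slow&\triangleq\sum_{k,i}V_{k,i}(m_{k,i+2})\,\ind[m_{k,i+2}>m_{k,i-3}],\\
\Shigh&\triangleq\sum_{k,i}V_{k,i}(m_{k,i-3})\,\ind[m_{k,i-3}>m_{k,i}].
\end{align*}
Let $C_T(W_q)$ be the cost of the copy at level $q$, let $\OPT_T(W_q)$ be the optimum of $W_q$ at price $1$, and put $G\triangleq\sum_qq\,C_T(W_q)$.

\begin{lemma}\label{lem:cost}
For every price sequence and $\kappa$-doubling workload,
\begin{align}
C_T&\leq3\kappa^2\OPT_T+2\kappa^4(G+\Slow),\label{eq:cost}\\
\sum_qq\,\OPT_T(W_q)&\leq4\kappa\,\OPT_T+\Shigh.\label{eq:virtual}
\end{align}
\end{lemma}

The two sums evaluate each group at prices from before or after its own time. We move the prices by three intervals, so that they cover $I_{k,i}\cup I_{k,i+1}$:
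\begin{align*}
\Slow'&\triangleq\sum_{k,i}V_{k,i}(m_{k,i-1})\,\ind[m_{k,i-1}>m_{k,i-6}],\\
\Shigh'&\triangleq\sum_{k,i}V_{k,i}(m_{k,i})\,\ind[m_{k,i}>m_{k,i+3}].
\end{align*}
The shift has a different length at each scale. This is harmless, since stationarity preserves the expectation of each term separately.

\begin{lemma}\label{lem:edge}
For every price sequence and $\kappa$-doubling workload, each of $\Slow'$ and $\Shigh'$ is at most $24\kappa\,\OPT_T$.
\end{lemma}

This is where the logarithm of Theorem~\ref{thm:log} disappears. Suppose that a term of scale $k$ and level $q$ is charged to a publication of the prophet at step $t$. Then, in the relevant direction, the nearest rounded price below $q$ is at distance about $2^k$ from $t$. So $t$ and $q$ determine the scale up to three choices, and the sum over levels is geometric.

\subsection{Stationary Workload}
Only the relative position of prices and transactions matters, so we can shift the workload instead. A random workload is \emph{stationary} if the sequence of its arrivals per step, with their types and delay costs, is stationary.

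\begin{theorem}\label{thm:workload}
Let $f$ and $\pi_0$ be as in Theorem~\ref{thm:main}. Let the workload be stationary and $\kappa$-doubling, and let the prices be arbitrary but independent of it. Then the forecast policy, run with $P_t=0$ for $t<0$, satisfies Eq.~\ref{eq:main}.
\end{theorem}

This covers one transaction per step with a common doubling delay cost under the log-normal random walk of \cite{baron2023}, which is not a stationary price process.

\section{Rollup Cost Functions}\label{sec:rollup}
It remains to supply base policies.

\subsection{Affine Publishing Cost}
Call $f$ \emph{affine} if $f(N)=\beta\ind[N\neq\emptyset]+\sum_{j\in N}\alpha_j$, where $\beta\geq0$ and $\alpha_j\geq0$ is the size of $j$. The sizes cannot be ignored even at a constant price, because the prophet may leave transactions unpublished at the horizon.

Let $e_j(x)\triangleq\max\{0,D_j(x)-\alpha_j\}$. We say that $j$ is \emph{ripe} at step $t\geq a_j$ if $e_j(t+1-a_j)>0$, and write $r_j\leq\infty$ for the first such step. Our base policy publishes when
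\[ E_t\triangleq\sum_{j\in Q_t}e_j(t+1-a_j)>\beta. \]
It then publishes all ripe transactions. It also sorts the other pending transactions by $r_j$, and publishes the longest prefix of total size at most $\beta$.

\begin{lemma}\label{lem:affine}
For affine $f$, this base policy is $5$-competitive at every horizon on all workloads.
\end{lemma}

\begin{corollary}\label{cor:affine}
Let $f$ be affine, and let the prices and the workload be as in Theorem~\ref{thm:main} or Theorem~\ref{thm:workload}. The corresponding forecast policy is deterministic and satisfies $\E[C_T]\leq535\kappa^5\,\E[\OPT_T]$ for all $T$ simultaneously. The same ratio holds for the discounted cost over an infinite horizon, for every discount factor $0<\gamma<1$.
\end{corollary}

\subsection{Shared Publishing Cost}
We use three known deterministic algorithms. They work at a constant price, with arbitrary non-decreasing delay costs revealed on arrival, in the model where every request must eventually be served. Their ratios are $c=3$ for joint replenishment \cite{buchbinder2013}, $c=2d$ for multi-level aggregation on a tree of depth $d$ \cite{ahmadian2026}, and $c=O(\log n)$ for Steiner forest on a graph with $n$ vertices \cite{azar2020}.

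\begin{corollary}\label{cor:shared}
Let $f$ be the service cost of one of these problems, with ratio $c$ as above. For every $\kappa$, $T$ and $\varepsilon>0$, there is a deterministic policy with
\[ \E[C_T]\leq107\kappa^5c\;\E[\OPT_T]+\varepsilon\,\E[P_{\max}] \]
for all stationary prices and all independent $\kappa$-doubling workloads.
\end{corollary}

The policy is explicit for $\varepsilon=8\kappa^4c\max_Nf(N)$. For smaller $\varepsilon$, our proof shows only that it exists.

\section{Lower Bounds}\label{sec:lower}
None of the three assumptions on the input can simply be removed, even for the simplest gas function.

\begin{theorem}\label{thm:lower}
Let $f(N)=\ind[N\neq\emptyset]$. In each case below there is an instance on which the stated bound holds for every randomized policy, even one that knows the horizon and the law of the input.
\begin{enumerate}
\item[(a)] Let $D(2x)\geq KD(x)>0$ for some integer $x\geq1$ and some $K\geq1$. With one transaction of delay cost $D$ and bounded stationary prices, the ratio is at least $K^{1/27}/5$.
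\item[(b)] Let $R\geq2$ be an integer. With one transaction of linear delay cost, arriving at step $0$, and non-stationary prices, the ratio is at least $R/2$.
\item[(c)] Let $R\geq2$ be an integer. With linear delay costs, and prices and arrivals that are jointly stationary but dependent, the ratio is at least $R/4$.
\end{enumerate}
\end{theorem}

Taking $D(x)=x^{\log_2\kappa}$ in part (a), we see that the best ratio for affine costs is $\kappa^{\Theta(1)}$ as $\kappa$ grows. Together with Corollary~\ref{cor:affine}, part (a) also gives a characterization. A common delay cost $D$ with $D(1)>0$ admits a ratio that is bounded over all affine costs, arrivals, horizons and independent stationary prices if and only if $D$ is doubling. In particular, the exponential delay costs suggested for oracles in \cite{baron2023} admit no such guarantee.

\section{Conclusion}\label{sec:conclusion}
For doubling delay costs and independent stationary prices, the publishing problem reduces to its constant-price version at a constant loss, for every monotone subadditive gas function. The only statistic of past prices that the policy uses is their recent minimum at each time scale.

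Several questions remain. We do not know the right exponent of $\kappa$, or whether affine costs admit a constant ratio when their two parts are priced separately. It would also be interesting to handle a publisher that is large enough to move the price.

\appendix

\section{Proofs}\label{sec:proofs}
For each realization, fix an optimal schedule $(N^*_t)$, with $N^*_t=\emptyset$ for $t\geq T$. Denote its waiting times by $w^*_j$, and its publishing and delay costs by $\Cp_*$ and $\Cd_*$. All infinite sums below have non-negative terms, so they can be reordered and exchanged with expectations. Subadditivity applies to countable unions of subsets of a finite set, since finitely many of the subsets already cover the union.

\subsection{Lemma \ref{lem:balance}}
\begin{proof}
Let $B_t$ be the set chosen by the balancing rule. Comparing $B_t$ with $B_t\cup S$ and using subadditivity gives
\begin{equation}\label{eq:left}
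\omega_t(S)\leq F_t(S)\quad\text{for every set $S$ still pending after step $t$.}
\end{equation}

For (ii), let $j\in L_{k,i}$. We have $i2^k\leq a_j<(i+1)2^k$ and $(i+2)2^k\leq u<(i+5)2^k$. Therefore
\[ a_j+2^k<u<a_j+5\cdot2^k\leq\min\{\tau_j,T\}. \]
So $j$ is pending after step $u$, and $\omega_u(j)\geq D_j(2^k)\geq\delta_{j,k}$. Eq.~\ref{eq:left} now gives the claim about $S$.

For (i), compare $B_t$ with $B_t\cap N^*_t$. By monotonicity,
\[ F_t(B_t)\leq F_t(N^*_t)+\omega_t(B_t\setminus N^*_t). \]
Let $t<T$ and $j\in B_t\setminus N^*_t$. If $a_j<t$, then $\omega_t(j)=D_j(w_j)$. If $a_j=t$, then $w^*_j\geq1$, so $\omega_t(j)=D_j(1)\leq D_j(w^*_j)$. The sets $B_t$ are disjoint, so their total cost is at most $\OPT_T+\Cd$. Hence
\begin{equation}\label{eq:twice}
C_T\leq\sum_{t=0}^{T-1}F_t(M_t)+\OPT_T+2\Cd.
\end{equation}

Next, let $J_t$ be the set of transactions that arrive at step $t<T$ and are pending after it. Applying Eq.~\ref{eq:left} to $J_t\cap N^*_t$,
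\[ \sum_{j\in J_t}D_j(1)\leq F_t(N^*_t)+\sum_{j\in J_t\setminus N^*_t}D_j(w^*_j). \]
Summing over $t$ gives $\sum_{j:\,w_j\geq1}D_j(1)\leq\OPT_T$.

If $1\leq w_j\leq4$, then $D_j(w_j)\leq\kappa^2D_j(1)$. If $w_j\geq5$, let $k$ be the largest integer with $5\cdot2^k\leq w_j$. Then $w_j<2^{k+4}$, so
\[ D_j(w_j)\leq\kappa^4D_j(2^k)=\kappa^4\sum_{h=0}^k\delta_{j,h}, \]
and all the slices in this sum are late. Thus $\Cd\leq\kappa^2\OPT_T+\kappa^4\Lambda$. Substituting in Eq.~\ref{eq:twice} proves (i).
\qed\end{proof}

\subsection{Theorem \ref{thm:log}}
\begin{proof}
Condition on the workload. By Lemma~\ref{lem:balance}(i) with $M_t=\emptyset$, it suffices to show that $\E[\Lambda]\leq2\log_2T\cdot\E[\OPT_T]$. Only scales with $5\cdot2^k\leq T$ have late slices. So we may assume $T\geq5$, and there are at most $\log_2T$ such scales.

Let $J_{k,i}=\{j\mid a_j\in I_{k,i},\ a_j+2^k\leq T\}$, which contains $L_{k,i}$. For $h\geq0$, define
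\[ Z_{k,i}(h)\triangleq\min\Big\{\sum_{t\in I_{k,h}\cup I_{k,h+1}}F_t(S_t)+\sum_{j\in J_{k,i}\setminus\bigcup_tS_t}\delta_{j,k}\Big\}, \]
where the minimum is over all choices of sets $S_t\subseteq J_{k,i}$, ignoring arrival times.

For $h=i+2$, Lemma~\ref{lem:balance}(ii) shows that $F_t(S_t)$ is at least the mass of $S_t\cap L_{k,i}$. So the late mass of the group is at most $Z_{k,i}(i+2)$. By stationarity, $\E[Z_{k,i}(i+2)]=\E[Z_{k,i}(i)]$.

For $h=i$, choose $S_t=N^*_t\cap J_{k,i}$. Every uncovered $j$ has $w^*_j\geq2^k$, so
\[ Z_{k,i}(i)\leq\sum_{t\in I_{k,i}\cup I_{k,i+1}}F_t(N^*_t)+\sum_{j\in J_{k,i}:\,w^*_j\geq2^k}\delta_{j,k}. \]
Each step appears at most twice per scale, and $\sum_{k:\,2^k\leq w}\delta_{j,k}\leq D_j(w)$. The right-hand sides therefore sum to at most $2\log_2T\cdot\Cp_*+\Cd_*$, as required.

For the second claim, take $n\geq2$, price $1$, $\beta=1$ and $\alpha=1/n$. Transactions $1,\dots,n$ arrive at step $0$ with $D_j(x)=x/(4n)^j$, and $T=2(4n)^n+1$. While $t\leq2(4n)^{j-1}$, we have $\omega_t(j)<\alpha$, so $j$ belongs to no minimizing set. At $t=2(4n)^j$, its weight would be $2>f(\{j\})$, so by Eq.~\ref{eq:left} it is published by that step. The rule thus publishes in $n$ different steps and pays at least $n$. Publishing everything at step $0$ costs $2$, and $n=\Omega(\log T/\log\log T)$.
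\qed\end{proof}

\subsection{Lemma \ref{lem:slices}}
\begin{proof}
The first two properties follow directly from the definition. The inequality is trivial for $x=0$, so let $2^{h-1}\leq x<2^h$ with $h\geq1$. The slices with $k\leq h$ contribute at most $\sum_{k\leq h}\delta_{j,k}=D_j(2^h)$. For $s\geq1$,
\[ D_{j,h+s}(x)\leq D_j(2^{h+s})\,(2\kappa)^{-s}\leq2^{-s}D_j(2^h). \]
The total is at most $2D_j(2^h)\leq2D_j(2x)\leq2\kappa D_j(x)$.
\qed\end{proof}

\subsection{Lemma \ref{lem:cost}}
\begin{proof}
Split $G=G^{(\mathrm{p})}+G^{(\mathrm{d})}$ into its publishing and delay parts. An order for $S$ at level $q$ is filled at most once, at a cost of at most $qf(S)$. If $M_t$ is the set published by filling orders at step $t$, subadditivity gives $\sum_{t=0}^{T-1}P_tf(M_t)\leq G^{(\mathrm{p})}$. By Lemma~\ref{lem:balance}(i), Eq.~\ref{eq:cost} will follow from
\begin{equation}\label{eq:late}
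\Lambda\leq G^{(\mathrm{d})}+\Slow.
\end{equation}

Fix a group with $L_{k,i}\neq\emptyset$. Let $q=m_{k,i-3}$ be its forecast, let $p=m_{k,i+2}$, and choose $u\in I_{k,i+2}\cup I_{k,i+3}\cup I_{k,i+4}$ with $\hat P_u=p$. By Lemma~\ref{lem:balance}(ii),
\begin{equation}\label{eq:subsets}
\sum_{j\in S}\delta_{j,k}\leq p\,f(S)\quad\text{for all }S\subseteq L_{k,i}.
\end{equation}
There are three cases.

\emph{Case $p>q$.} Consider any schedule for the group alone at price $p$. By Eq.~\ref{eq:subsets}, each publication costs at least the mass of the members of $L_{k,i}$ that it contains. A member that is not published before $T$ waits $T-a_j>2^k$ steps, and so costs its full mass. The late mass of the group is thus at most $V_{k,i}(p)$, which is its term in $\Slow$.

\emph{Case $p=q=0$.} The late mass is zero by Eq.~\ref{eq:subsets}.

\emph{Case $p\leq q$ and $q>0$.} Here $P_u\leq q$, so every order placed at level $q$ up to step $u$ is filled by step $u$. Each $j\in L_{k,i}$ is pending after step $u$, so the copy at level $q$ has not published it by then. Its waiting time in that copy exceeds $2^k$, and the slice $(j,k)$ contributes its full mass to $G^{(\mathrm{d})}$.

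Different slices contribute different terms to $G^{(\mathrm{d})}$, so Eq.~\ref{eq:late} follows.

We turn to Eq.~\ref{eq:virtual}, and first record an observation. Let $a_j\in I_{k,i}$. If the prophet does not publish $j$ during $I_{k,i}\cup I_{k,i+1}$, then $w^*_j\geq\min\{2^k,T-a_j\}$, and so
\begin{equation}\label{eq:saturated}
D_{j,k}(w^*_j)=D_{j,k}(T-a_j).
\end{equation}
This is the most that the slice can cost in any schedule.

Fix a level $q$ and consider the following schedules, restricted to $W_q$. The first publishes $N^*_t$ at each step with $\hat P_t\geq q$. In addition, for each group whose forecast is $q$ and is high, take a schedule attaining $V_{k,i}(q)$. Combine them by publishing each transaction at the earliest step at which any of them does. The combined schedule uses at most their total gas, and no transaction waits longer than it does in any one of them.

Multiply the cost of the combined schedule by $q$. The gas of the group schedules, and the delay of the slices in those groups, are covered by their terms in $\Shigh$. Any other slice $(j,k)$ with forecast $q$ lies in a group with $m_{k,i}\geq q$. If the prophet publishes $j$ at a step $t\in I_{k,i}\cup I_{k,i+1}$, then $\hat P_t\geq q$, so the first schedule does too. Otherwise Eq.~\ref{eq:saturated} applies. Either way, the slice costs at most $D_{j,k}(w^*_j)$.

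Now sum over $q$. Each slice has only one forecast, and the levels $q\leq\hat P_t$ sum to $2\hat P_t\leq4P_t$. Using Lemma~\ref{lem:slices},
\[ \sum_qq\,\OPT_T(W_q)\leq\Shigh+4\Cp_*+2\kappa\Cd_*, \]
which gives Eq.~\ref{eq:virtual}.
\qed\end{proof}

\subsection{Lemma \ref{lem:edge}}
\begin{proof}
One schedule for group $(k,i)$ follows the prophet during $I_{k,i}\cup I_{k,i+1}$ and then stops. By Eq.~\ref{eq:saturated}, for every $q\geq0$,
\begin{equation}\label{eq:V}
V_{k,i}(q)\leq q\sum_{t\in I_{k,i}\cup I_{k,i+1}}f(N^*_t)+\sum_{j:\,a_j\in I_{k,i}}D_{j,k}(w^*_j).
\end{equation}
Apply this to each term of $\Slow'$ whose indicator is $1$. By Lemma~\ref{lem:slices}, the delay parts sum to at most $2\kappa\Cd_*$.

It remains to bound the total coefficient of $f(N^*_t)$ for a fixed $t$. Group $(k,i)$ contributes $q$ to it only if
\[ t\in I_{k,i}\cup I_{k,i+1}\qquad\text{and}\qquad q=m_{k,i-1}>m_{k,i-6}. \]
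In that case $q$ is a level and $q\leq\hat P_t$. Let $s$ be the last step before $t$ with $\hat P_s<q$, and note that $s$ depends only on $t$ and $q$. Since $m_{k,i-6}<q$, this step exists and $s\geq(i-6)2^k$. Since $m_{k,i-1}=q$, we have $s<(i-1)2^k$. Therefore
\begin{equation}\label{eq:scale}
2^k<|t-s|<8\cdot2^k.
\end{equation}
Given $t$ and $q$, at most three values of $k$ satisfy Eq.~\ref{eq:scale}, and each allows at most two values of $i$. The coefficient of $f(N^*_t)$ is thus at most
\[ 6\sum_{q\leq\hat P_t}q=12\hat P_t\leq24P_t. \]
Hence $\Slow'\leq24\Cp_*+2\kappa\Cd_*\leq24\kappa\,\OPT_T$.

For $\Shigh'$, the condition is $t\in I_{k,i}\cup I_{k,i+1}$ and $q=m_{k,i}>m_{k,i+3}$. Again $q\leq\hat P_t$ is a level. Let $s$ be the first step after $t$ with $\hat P_s<q$. Then $(i+3)2^k\leq s<(i+6)2^k$, so Eq.~\ref{eq:scale} holds, and the same count applies.
\qed\end{proof}

\subsection{Theorem \ref{thm:main}}
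\begin{proof}
Condition on the workload. This fixes the functions $V_{k,i}$, and by independence the prices remain stationary. Shifting by $3\cdot2^k$ steps shows that $(m_{k,i+2},m_{k,i-3})$ has the law of $(m_{k,i-1},m_{k,i-6})$, and that $(m_{k,i-3},m_{k,i})$ has the law of $(m_{k,i},m_{k,i+3})$. So, term by term, $\E[\Slow]=\E[\Slow']$ and $\E[\Shigh]=\E[\Shigh']$. Using Lemma~\ref{lem:edge} and averaging over the workload,
\begin{equation}\label{eq:wrong}
\E[\Slow]\leq24\kappa\,\E[\OPT_T],\qquad\E[\Shigh]\leq24\kappa\,\E[\OPT_T].
\end{equation}
The rest of the proof does not use stationarity.

By Lemma~\ref{lem:slices}, each $W_q$ is $2\kappa$-doubling. It is determined by the prices and the workload, and does not depend on the coins of any copy. So the guarantee of $\pi_0$ applies to it, conditionally on the input.

A copy has cost zero unless a transaction arrives in it before $T$. If one does, its level is $q=m_{k,i-3}\leq\hat P_{i2^k-1}$ for some $k,i$ with $0\leq i2^k<T$. These levels sum to at most $4P_{\max}$. By Eqs.~\ref{eq:virtual} and~\ref{eq:wrong},
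\begin{align*}
\E[G]&\leq c\,\E\Big[\sum_qq\,\OPT_T(W_q)\Big]+4\,\E[bP_{\max}]\\
&\leq28\kappa c\,\E[\OPT_T]+4\,\E[bP_{\max}].
\end{align*}
Substituting in Eq.~\ref{eq:cost},
\[ \E[C_T]\leq(3\kappa^2+56\kappa^5c+48\kappa^5)\,\E[\OPT_T]+8\kappa^4\,\E[bP_{\max}]. \]
Since $c,\kappa\geq1$, the first coefficient is at most $107\kappa^5c$.
\qed\end{proof}

\subsection{Theorem \ref{thm:workload}}
\begin{proof}
It suffices to prove Eq.~\ref{eq:wrong}. Condition on the prices, and set $P_t=0$ for $t\geq T$, which changes nothing in the first $T$ steps. Now $m_{k,h}>0$ implies $h\geq0$ and $(h+3)2^k\leq T$.

Let $\bar V_{k,i}$ be defined like $V_{k,i}$, but with horizon $(i+2)2^k$ in place of $T$. The optimum is non-decreasing in the horizon, and the group accrues no delay after that step. So $V_{k,i}\leq\bar V_{k,i}$, with equality if $(i+2)2^k\leq T$. By stationarity, $\E[\bar V_{k,i}(q)]$ is the same for all $i\geq0$. Consequently,
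\begin{equation}\label{eq:move}
\E[V_{k,i}(q)]\leq\E[V_{k,i'}(q)]\quad\text{if }i,i'\geq0\text{ and }(i'+2)2^k\leq T.
\end{equation}

If term $(k,i)$ of $\Slow$ has indicator $1$, then $m_{k,i+2}>0$, so Eq.~\ref{eq:move} applies with $i'=i+3$. Term $(k,i+3)$ of $\Slow'$ has the same price and the same indicator. Hence $\E[\Slow]\leq\E[\Slow']$.

If term $(k,i)$ of $\Shigh$ has indicator $1$, then $m_{k,i-3}>0$, so Eq.~\ref{eq:move} applies with $i'=i-3$. Term $(k,i-3)$ of $\Shigh'$ has the same price and the same indicator. Hence $\E[\Shigh]\leq\E[\Shigh']$.

Lemma~\ref{lem:edge} and averaging over the prices give Eq.~\ref{eq:wrong}.
\qed\end{proof}

\subsection{Lemma \ref{lem:affine}}
\begin{proof}
Let $z_j=\min\{\alpha_j,D_j(T-a_j)\}$ and $Z=\sum_jz_j$. Note that $z_j=\alpha_j$ whenever $r_j<T$. If the prophet publishes $j$, it pays $\alpha_j+D_j(w^*_j)$ for it. Otherwise it pays $D_j(T-a_j)=z_j+e_j(T-a_j)$. So, if it makes $n^*$ publications,
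\begin{equation}\label{eq:optaffine}
\OPT_T\geq Z+\beta n^*+\sum_je_j(w^*_j).
\end{equation}

Cut the steps $0,\dots,T-1$ into phases by ending a phase at each publication of the policy and at step $T-1$. Give the phase that ends at step $t$ the value $\min\{\beta,E_t\}$, and let $Y$ be the total value. We claim that $Y\leq\OPT_T$. Consider the phase that ends at $t$.

Suppose first that some ripe transaction in $Q_t$ arrived before the phase. It was left out of the publication that ended the previous phase. Take the prefix published there, together with the first transaction left out. By the sorting order, all of these have $r_j\leq t$. Their total size exceeds $\beta$, so we can charge the phase to their terms $z_j$. None of them is charged by a later phase: the prefix is already published, and the remaining transaction is published as ripe at step $t$, unless this is the last phase.

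Otherwise, all ripe transactions in $Q_t$ arrived during the phase. If the prophet publishes during the phase, we charge the term $\beta$ of that publication. If it does not, each of these transactions has $w^*_j\geq t+1-a_j$, and we charge their terms $e_j(w^*_j)$, which sum to at least $E_t$. These charges are also disjoint across phases. The claim follows from Eq.~\ref{eq:optaffine}.

We now bound the cost of the policy. A phase that ends in a publication has value $\beta$, so the fixed costs total at most $Y$, and so do the prefixes. The sizes of the transactions published as ripe total at most $Z$. The delay cost of $j$ is at most $z_j+e_j(w_j)$.

It remains to bound $\sum_je_j(w_j)$. The transactions pending after a step $s$ have $\sum_je_j(s+1-a_j)=0$ if the policy published at $s$, and $\sum_je_j(s+1-a_j)=E_s\leq\beta$ otherwise. Taking $s=t-1$, and using $e_j(0)=0$ for new arrivals, the transactions published at step $t$ contribute at most $\beta$. Taking $s=T-1$, those unpublished at the horizon contribute zero if the last phase ends in a publication, and the value of that phase otherwise. So $\sum_je_j(w_j)\leq Y$.

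Altogether, $C_T\leq3Y+2Z\leq5\,\OPT_T$.
\qed\end{proof}

\subsection{Corollary \ref{cor:affine}}
\begin{proof}
Use Eq.~\ref{eq:main} with $c=5$ and $b=0$. Neither the base policy nor the forecast policy depends on $T$. The cost of step $t$ is $C_{t+1}-C_t$, with $C_0=0$, so the discounted cost of any schedule is
\[ \sum_{t\geq0}\gamma^t(C_{t+1}-C_t)=\sum_{T\geq1}(1-\gamma)\gamma^{T-1}C_T. \]
The prophet's discounted cost is therefore at least $\sum_{T\geq1}(1-\gamma)\gamma^{T-1}\OPT_T$. Averaging the bounds over $T$ with these weights finishes the proof.
\qed\end{proof}

\subsection{Corollary \ref{cor:shared}}
\begin{proof}
In each of the three problems, $f_{\max}=\max_Nf(N)$ is finite. Given a horizon $T$, run the cited algorithm on the transactions that arrive before $T$. Interpolate their delay costs linearly up to time $T$, and continue them with slope $1$ afterwards. No transaction arrives strictly between $t$ and $t+1$, so at step $t$ we can compute all services that the algorithm makes in $[t,t+1)$ and publish their union. This does not increase the cost.

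A feasible solution in the algorithm's model follows the prophet and serves everything that remains at time $T$. It costs at most $\OPT_T+f_{\max}$. So, for every horizon, we have a deterministic base policy that is $(c,cf_{\max})$-competitive on all workloads.

We next reduce the additive term. Fix $T$ and $b>0$, and suppose that no deterministic base policy is $(c,b)$-competitive at horizon $T$ on all workloads. Choose an integer $n>cf_{\max}/b$, and let $\pi$ be the policy above for horizon $nT$. We build a workload in $n$ rounds of $T$ steps, where the delay costs of each round stop growing at its end.

Once the earlier rounds are fixed, the way $\pi$ treats the transactions of the next round defines a deterministic base policy for horizon $T$. We can therefore choose that round so that $\pi$ pays, during it, more than $c$ times the round's optimum plus $b$. The optimum of the whole workload is at most the sum of the optima of the rounds. Thus $\pi$ pays more than $c\,\OPT_{nT}+nb$, which is a contradiction.

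Finally, apply Theorem~\ref{thm:main} with $b=\varepsilon/(8\kappa^4)$.
\qed\end{proof}

\subsection{Theorem \ref{thm:lower}}
\begin{proof}
(a) Scale all costs so that $D(x)=1$. Let the transaction arrive at step $0$, and let $T=2x$. Partition $\mathbb{Z}$ into intervals of length $x$ with a uniformly random offset. On each interval, the price is an independent copy of $\min\{X,K\}$, where $\Pr[X\geq y]=y^{-2/3}$ for $y\geq1$. This process is stationary. Steps $0$ and $x$ lie in different intervals, so
\[ \E[\OPT_T]\leq D(x)+\E[\min\{P_0,P_x\}]\leq2+\int_1^\infty y^{-4/3}\,dy=5. \]

To bound a policy from below, tell it the offset and waive its delay cost if it publishes. It then sees at most three independent prices in turn, and must accept one of them or pay at least $K$. By backward induction, its expected cost is at least $v_3$, where $v_0=K$ and $v_{h+1}=\E[\min\{X,v_h\}]$. These numbers are non-increasing and at least $1$, and
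\[ v_{h+1}\geq v_h\Pr[X\geq v_h]=v_h^{1/3}. \]
Hence $v_3\geq K^{1/27}$.

(b) Let $D(x)=x$ and $T=R^2$. Let $P_t=0$ for $t<0$, and $P_0=R$. With probability $1/R$ all later prices are $R^2$, and otherwise they are all $0$. The prophet pays at most $R$ in the first case and at most $1$ in the second, so $\E[\OPT_T]\leq2$. A policy that publishes at step $0$ pays $R$. A policy that waits pays at least $R^2$ in the first case, in gas or in delay. Either way, its expected cost is at least $R$.

(c) Take the $R^2$ steps of the instance in (b), including the arrival, and append one step with price $0$. Concatenate independent copies of this period along $\mathbb{Z}$ with a uniformly random offset, and keep the arrivals at steps $t\geq0$. Prices and arrivals are jointly stationary.

Let $T=2(R^2+1)$. Exactly two transactions arrive before $T$, and the prophet pays at most $2$ for each in expectation. The period of the first one lies entirely before $T$, and the argument of (b) shows that every policy pays at least $R$ in expectation during it.
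\qed\end{proof}

\end{document}
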